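# Reshaped Wirtinger Flow with an Optimal Number of Coded Diffraction Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhou, Liang and Chi proved that reshaped Wirtinger flow (RWF) converges geometrically from $O(n)$ real Gaussian magnitude measurements. We prove such a guarantee for coded diffraction patterns, which they treated only numerically, and we determine how many patterns it requires. Let $x\in\mathbb C^n$ satisfy $\|x\|_\infty\le\gamma\|x\|$, with $\gamma$ below a universal constant. With $O(1+\gamma\log n)$ random phase masks and a new polynomial-time initialization, the unmodified RWF loop converges to $x$ with probability $1-n^{-10}$. The rate and the stability constant do not depend on the dimension. Thus $O(n)$ Fourier magnitudes suffice whenever $\|x\|_\infty\le\|x\|/\log n$, whereas earlier guarantees for random masks need at least order $n\log n$. We also show that no estimator is stable with this probability from fewer masks, up to a constant factor. The main tool is a matrix concentration inequality for $L$ masks with tail $n\exp(-cL/\gamma)$.

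## 1 Introduction

In diffraction imaging, a detector records the magnitude of the Fourier transform of an object. Placing known masks in front of the object produces several such records, called coded diffraction patterns (CDP).

**Problem 1.** Recover $x\in\mathbb C^n$, up to a global phase, from the $m=nL$ values
$$y_{lk}=\Big|\sum_{j=1}^nF_{kj}d_{lj}x_j\Big|+\xi_{lk},\qquad 1\le l\le L,\quad 1\le k\le n. \tag{1}$$

Here $\xi$ is noise, and $F$ is any $n\times n$ matrix with $|F_{kj}|=1$ and $F^*F=nI$, such as a discrete Fourier transform (DFT) in any dimension. The mask entries $d_{lj}$ are independent copies of a variable $d$ with
$$|d|=1,\qquad \mathbb Ed=\mathbb Ed^2=0.$$
The uniform laws on $\{\pm1,\pm\mathrm i\}$ and on the unit circle are examples. We abbreviate (1) as $y_i=|a_i^*x|+\xi_i$ with $i=(l,k)$.

RWF [1] is gradient descent on the amplitude loss
$$\ell(z)=\frac1{2m}\sum_i(|a_i^*z|-y_i)^2.$$
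The main theorem of [1] gives geometric convergence with a constant step size from $m=O(n)$ independent real Gaussian vectors $a_i$. Each iteration then costs order $n^2$ operations. The experiments in [1] suggest that a few masks work equally well, at a cost of $O(n\log n)$ per iteration.

The Gaussian proof does not extend to (1), because the $n$ rows of a pattern share one mask. Candès, Li and Soltanolkotabi proved recovery from $O(\log^4n)$ masks [2, 3], and suggested that $O(n)$ measurements should suffice for suitable patterns [3]. The best bound we know for a tractable method with random masks is $O(\log n)$ masks [5].

### 1.1 Our Contribution

We show that the number of phase masks is governed by a bound $\gamma$ on $\|x\|_\infty/\|x\|$.

- **Sample size.** RWF converges geometrically from $L=O(1+\gamma\log n)$ masks (Theorem 1). One universal number of masks serves any fixed signal with $\gamma\le1/\log n$, even a signal supported on only $\log^2n$ coordinates.
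- **Rate and stability.** Every step size $0<\mu\le3/2$ gives the rate $1-\mu/4$. This includes the values $0.8$ and $1.2$ recommended in [1]. For small noise, the limiting error is at most $4\|\xi\|/\sqrt m$.
- **Optimality.** Any estimator with this stability and failure probability needs $L\gtrsim\gamma\log n$. Without noise, the same bound holds up to a factor $\sqrt{\log(1/\gamma)}$ (Theorem 2).

The gradient loop is that of [1], with no truncation or resampling. The initialization is different: it follows the spectral method with $O(\log\log n)$ trimmed steps, each of which solves a semidefinite program. Minibatch RWF steps can replace these programs at the price of a factor $\log\log n$ in $L$ (Theorem 3).

### 1.2 Connection to Related Work

For PhaseLift, the number of masks was reduced to $O(\log^2n)$ by Gross, Krahmer and Kueng [4] and to $O(\log n)$ by Huang and Li [5]. Cai, Jin, Wu and Xia [6] proved stability at $O(\log n)$ masks, with a constant of order $\log^2n$. Among nonconvex methods, truncated amplitude flow was analyzed with resampling [8], and Huang and Wang [7] proved convergence of Gauss–Newton from $O(\log^6n)$ fixed masks.

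These works allow arbitrary signals and use masks of varying modulus, so their results and ours are not nested. The logarithmic lower bounds in [4, 5] come from masks that erase coordinates. Phase masks cannot distinguish two coordinate vectors, so a bound on $\gamma$ is needed, as it is for Bernoulli measurements [12]. Chen, Fannjiang and Liu [9] proved local convergence of alternating projections from one or two oversampled patterns, without a guarantee of reaching the basin. The later analyses of RWF in [10, 11] concern Gaussian measurements.

Our proofs borrow several ideas:

- Trace inequalities under resampling come from matrix Efron–Stein theory [13].
- The Gaussian comparison is the generator form of Stein's method [14].
- The decomposition in Lemma 3 is inspired by Haagerup's inequality [15]. See [16] for another use of freeness to remove logarithms from matrix bounds.
- The initialization combines an anchor vector [17], trimmed regression [18] and spectrally constrained weights [19].
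- Row-subset bounds like Lemma 4 appear in [6, 7], and [7] uses one to obtain a basin of inverse polylogarithmic radius.

### 1.3 Paper Organization and Notations

Section 2 presents the algorithm, its guarantee and the lower bound. Section 3 treats the incremental variant, and Section 4 concludes. Proofs are in the appendices.

The matrix $A$ has rows $a_i^*$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $w\in\mathbb C^m$, put $\|w\|_m=\|w\|/\sqrt m$. When a group of masks is used, $A$ and $m$ refer to that group. For every group,
$$\|Ah\|_m=\|h\|,\qquad \Big\|\frac1m\sum_iw_ia_i\Big\|\le\|w\|_m. \tag{2}$$
We call
$$\operatorname{cap}(\eta)=\Big\|\frac1m\sum_i\eta_ia_ia_i^*\Big\|$$
the *capacity* of the weights $\eta\in[0,1]^m$. It is monotone and subadditive. The capacity of a set of rows is that of its indicator.

We write $\operatorname{dist}(z,x)=\min_\phi\|z-e^{\mathrm i\phi}x\|$ and $\operatorname{Ph}(\zeta)=\zeta/|\zeta|$, with $\operatorname{Ph}(0)=0$. The variable $G$ is standard complex Gaussian, with $\mathbb E|G|^2=1$. Constants $c,C$ may vary between occurrences, while $c_0,c_1,c_2$ are fixed and universal.

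## 2 Reshaped Wirtinger Flow for Coded Diffraction

We assume that $x\ne0$ is fixed and that
$$\|x\|_\infty\le\gamma\|x\|,\qquad\gamma\le c_1,\qquad\|\xi\|_\infty\le\frac{c_1\|x\|}{\log^2n},\qquad c_0(1+\gamma\log n)\le L\le n. \tag{3}$$
The pairs (mask $l$, noise in pattern $l$) are independent over $l$. In particular, the noise in a pattern may depend on its own mask.

**Algorithm 1 (RWF for CDP).** The parameters are $\gamma$, a step size $\mu$, and $T_0=\lceil c_2\log\log n\rceil$.

*Spectral step, on the first $\lfloor L/2\rfloor$ masks.* Put $\lambda_0=\|y\|_m$, and take a unit leading eigenvector $\tilde z$ of
$$Y=\frac1m\sum_iy_ia_ia_i^*\mathbf 1_{\{\lambda_0<y_i<5\lambda_0\}}.$$
Set $u=\Pi(\lambda_0\tilde z)$, where $\Pi$ projects each entry onto the disc of radius $2\gamma\lambda_0$.

*Trimmed steps, on the other masks.* Put $\varphi_i=\operatorname{Ph}(a_i^*u)$ and $N(\zeta)=\max_{|t|\le1/10}\operatorname{Re}(e^{-\mathrm it}\zeta)$. Starting from $z=u$, repeat $T_0$ times:
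$$
\begin{aligned}
e_i&=N(\bar\varphi_ia_i^*z)-y_i,\\
\eta&\in\arg\max\Big\{\frac1m\sum_i\eta_ie_i^2:\ \eta\in[0,1]^m,\ \operatorname{cap}(\eta)\le\frac1{900}\Big\},\\
z&\leftarrow z-\frac1m\sum_i(1-\eta_i)e_i\varphi_ia_i .
\end{aligned}\tag{4}
$$
Call the result $z^{(0)}$.

*Gradient loop, on all masks.* For $t\ge0$,
$$z^{(t+1)}=z^{(t)}-\mu\nabla\ell(z^{(t)}),\qquad\nabla\ell(z)=\frac1m\sum_i\big(a_i^*z-y_i\operatorname{Ph}(a_i^*z)\big)a_i. \tag{5}$$

### 2.1 Initialization via Spectral Method and Trimming

The matrix $Y$ is the one proposed in [1]. It gives an anchor $u$ with small constant error. Since $N(\zeta)=|\zeta|$ for $|\arg\zeta|\le1/10$, the noiseless residual $e_i$ vanishes at $x$ on every row whose phase the anchor predicts well. The other rows are unknown, but they form a set of small capacity. The program in (4) discards the largest residuals subject to a capacity bound, which lets the same masks be reused at every step.

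**Proposition 1.** *Under (3), with probability at least $1-n^{-12}$,*
$$\operatorname{dist}(z^{(0)},x)\le 21c_1\|x\|/\log^2n.$$

*Proof.* See Appendix A. ∎

### 2.2 Gradient Loop and Why Few Masks Suffice

For $u\neq0$, let $\mathcal V_u=\{h:u^*h\in\mathbb R\}$, and define
$$H_uh=\frac1m\sum_i\varphi_i\operatorname{Re}(\bar\varphi_ia_i^*h)\,a_i,\qquad\varphi_i=\operatorname{Ph}(a_i^*u).$$
This real-linear operator maps $\mathcal V_u$ into itself and is symmetric for the inner product $\operatorname{Re}(h^*h')$. Near $x$, the gradient is approximately $H_x(z-x)$. For a small constant $\kappa$, the approximation is accurate on all rows outside
$$E(z)=\{i:|a_i^*(z-x)|\ge\sqrt\kappa\,|a_i^*x|\}.$$

We therefore need the spectrum of $H_x$ and the capacity of $E(z)$. Applied to the $L$ masks, the matrix Bernstein inequality gives a tail $ne^{-cL}$, which requires $L\gtrsim\log n$. The next inequality gains a factor $1/\gamma$ in the exponent by using the independence within each mask.

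**Proposition 2.** *Let $f:\mathbb C\to\mathbb C$ be bounded, Borel and continuous almost everywhere, and let $\epsilon>0$. There are $c,C>0$, depending only on $f$ and $\epsilon$, with the following property.*

*Fix a unit vector $v$ with $\|v\|_\infty\le\gamma\le c$, and let $L\ge C$. With probability at least $1-Cne^{-cL/\gamma}$, every unit vector $h=\alpha v+h'$ with $v^*h'=0$ satisfies*
$$\Big|\frac1m\sum_i\Big(f(a_i^*v)\,p(a_i^*h)-\mathbb E_G\big[f(G)\,p(\alpha G+a_i^*h')\big]\Big)\Big|\le\epsilon$$
*for both $p(\zeta)=|\zeta|^2$ and $p(\zeta)=\zeta^2$.*

The algorithm uses the following consequences.

**Lemma 1.** *For each $\kappa\in(0,1/4)$ there are $\sigma\in(0,1/2)$ and $c,C>0$ with the following property. Let $\|x\|=1$, $\|x\|_\infty\le\gamma\le c$ and $C(1+\gamma\log n)\le L\le n$. Each statement below holds with probability at least $1-n^{-13}$.*

*(a) For a fixed $u$ with $\|u-x\|\le\sigma$ and $\|u\|_\infty\le3\gamma$, the spectrum of $H_u$ on $\mathcal V_u$ lies in $[\frac12-\kappa,1]$, and $\operatorname{cap}(E(u))\le2\kappa$.*

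*(b) Simultaneously for all $z$ with $\|z-x\|\le c/\log^2n$, we have $\operatorname{cap}(E(z))\le2\kappa$.*

Both results are proved in Appendix B.

### 2.3 Geometric Convergence of RWF

**Theorem 1.** *There are universal constants $c_0,c_1,c_2>0$ such that, under (3), the following holds with probability at least $1-n^{-10}$. For every $0<\mu\le3/2$, Algorithm 1 satisfies*
$$\operatorname{dist}(z^{(t)},x)\le\Big(1-\frac\mu4\Big)^t\|x\|+\frac{4\|\xi\|}{\sqrt m}\qquad\text{for all }t\ge0.$$

*Outline of the proof.* Proposition 1 places $z^{(0)}$ in the ball of Lemma 1(b). In that ball, the noiseless gradient differs from $H_x(z-x)$ by $O(\sqrt\kappa)\|z-x\|$. Lemma 1(a) shows that $I-\mu H_x$ is a contraction on $\mathcal V_x$, so the iterates stay in the ball and converge. Appendix C gives the details. ∎

For $\gamma\le1/\log n$, the theorem matches the Gaussian sample size $m=O(n)$ of [1]. When $F$ is a DFT, the noiseless gradient loop then reaches accuracy $\epsilon$ in $O(n\log n\log(1/\epsilon))$ operations.

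### 2.4 Optimality of the Number of Masks

**Theorem 2.** *Let $F$ be the one-dimensional DFT, and let $d$ be uniform on $\{\pm1,\pm\mathrm i\}$. Let $q,r\ge2$ be integers with $q\mid n$ and $qr\le n$, and put $\gamma=(qr)^{-1/2}$.*

*(a) Suppose $q=16K^2r$ for an integer $K\ge1$. For every estimator $\hat x$ and every $\theta>0$, there is an instance with $\|x\|=1$, $\|x\|_\infty=\gamma$ and $\|\xi\|_\infty\le\theta$ in which*
$$\mathbb P\{\operatorname{dist}(\hat x,x)>K\|\xi\|/\sqrt m\}\ge\tfrac14e^{-6KL/\gamma}.$$
*The noise in each pattern is a function of that pattern's mask.*

*(b) Suppose $q$ is even and $r=\lceil q/\log q\rceil$. There are two fixed unit signals, at positive distance and with largest entry modulus $\gamma$, whose noiseless data coincide with probability at least $\exp(-6L\sqrt{\log(1/\gamma)}/\gamma)$.*

*Proof.* See Appendix D. ∎

By Theorem 1, any limit point of Algorithm 1 is an estimator with $K=4$. By part (a), such an estimator can have failure probability $n^{-10}$ only if $L\ge\gamma\log n/4$. The order $1+\gamma\log n$ is therefore optimal at every scale of $\gamma$ between $n^{-1/2}$ and a constant.

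## 3 Incremental Initialization

The semidefinite programs can be avoided if each initial step receives its own masks.

**Algorithm 2.** Form $T_0+1$ disjoint groups of $\lfloor L/(T_0+1)\rfloor$ masks. Run the spectral step on group $0$ and set $z=u$. For $s=1,\dots,T_0$, update
$$z\leftarrow\Pi\big(z-\nabla\ell_s(z)\big),$$
where $\ell_s$ is the loss on group $s$. Then run (5) on all masks.

Apart from $\Pi$, the middle stage is one pass of minibatch RWF. Only Fourier transforms, entrywise operations and one leading eigenvector are needed.

**Theorem 3.** *If (3) holds and $L\ge c_0(T_0+1)(1+\gamma\log n)$, the conclusion of Theorem 1 holds for Algorithm 2.*

*Proof.* See Appendix E. ∎

## 4 Conclusion

With phase masks, RWF attains geometric convergence and dimension-free stability from $\Theta(1+\gamma\log n)$ patterns. We have not optimized the constants, and two questions remain. We do not know whether the spectral step alone is an adequate initialization at this number of masks. Also, the lower bound concerns polynomially small failure probability. For constant failure probability, a better dependence on $\gamma$ may be possible.

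# Appendix

By scaling, we take $\|x\|=1$. We first fix a universal $\kappa\le1/1800$ as required in Lemma 5, and take $\sigma$ from Lemma 1. We then choose $c_1$ small, and finally $c_0,c_2$ large. In Appendices A, C and E, $\theta=c_1/\log^2n$. Note that $n\ge\gamma^{-2}\ge c_1^{-2}$ is large.

All updates commute with multiplication by a global phase. We may therefore rotate the anchor or an iterate to align it with $x$.

## A Proof of Proposition 1: Accuracy of the Initialization

**Spectral step.** Fix a small constant $\vartheta$, and take $c_1$ so small that $\theta\le\vartheta$. By (2), $|\lambda_0-1|\le\vartheta$. The weight of $a_ia_i^*$ in $Y$ thus lies between $\tau_-(|a_i^*x|)$ and $\tau_+(|a_i^*x|)$, where
$$\tau_\pm(t)=(t\pm\vartheta)\mathbf 1_{\{1\mp2\vartheta<t<5\pm6\vartheta\}}.$$
Apply Proposition 2 to these two radial functions. For any prescribed $\epsilon>0$, a sufficiently small $\vartheta$ gives, with probability at least $1-n^{-13}$,
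$$\|Y-\beta_1xx^*-\beta_2I\|\le\epsilon.$$
Since $|G|^2$ is exponential, $\beta_2=\int_1^{25}\sqrt t\,e^{-t}dt$ and
$$\beta_1=\int_1^{25}\sqrt t\,(t-1)e^{-t}dt\ge e^{-1}-25e^{-25}>\tfrac13.$$
Comparing $\tilde z^*Y\tilde z$ with $x^*Yx$ gives $|x^*\tilde z|^2\ge1-6\epsilon$. The map $\Pi$ is nonexpansive and fixes every $e^{\mathrm i\phi}x$. For small $\epsilon$ and $\vartheta$, we obtain
$$\operatorname{dist}(u,x)\le\sigma,\qquad\|u\|_\infty\le3\gamma. \tag{6}$$

**Trimmed steps.** Condition on the first half of the data, and align $u$ so that $u^*x>0$. Lemma 1(a) applies to the other masks. On its event, the indicator of $E=E(u)$ is feasible in (4).

The error $h=z-x$ starts in $\mathcal V_u$. It stays there because $u^*a_i\varphi_i$ is real for every $i$. Define
$$b_i=N(\bar\varphi_ia_i^*z)-N(\bar\varphi_ia_i^*x)-\xi_i.$$
For $i\notin E$, the angle between $a_i^*u$ and $a_i^*x$ is at most $\arcsin\sqrt\kappa<1/10$. Hence $e_i=b_i$ outside $E$.

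The function $N$ is $1$-Lipschitz, and $N-\operatorname{Re}$ is $\frac1{10}$-Lipschitz. With entrywise products, it follows that
$$\|b-\operatorname{Re}(\bar\varphi Ah)\|_m\le\frac{\|h\|}{10}+\theta,\qquad\|\sqrt{\eta'}\,b\|_m\le\frac{\|h\|}{30}+\theta \tag{7}$$
for every feasible $\eta'$. Comparing the maximizer $\eta$ with $\mathbf 1_E$ gives
$$\sum_{i\in E}(1-\eta_i)e_i^2\le\sum_{i\notin E}\eta_ib_i^2.$$
Therefore each of the three terms in
$$(1-\eta)e-b=\mathbf 1_E(1-\eta)e-\mathbf 1_Eb-\mathbf 1_{E^c}\eta b$$
has $\|\cdot\|_m$ norm at most $\|h\|/30+\theta$. By (2) and (7), the next error $h^+$ satisfies
$$\|h^+\|\le\|h-H_uh\|+\tfrac15\|h\|+4\theta\le\tfrac34\|h\|+4\theta.$$

If (4) is solved only to additive accuracy $\theta^2$, which takes polynomial time, the last term becomes $5\theta$. In either case the final error is at most $(3/4)^{T_0}+20\theta\le21\theta$, for $c_2$ large. The failure probability is at most $2n^{-13}$. ∎

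## B Supporting Arguments for Section 2.2

### B.1 Setup for Proposition 2

Let $f$ be real, smooth and compactly supported, and put $f_0=f-\mathbb Ef(G)$. Let $Q$ be a real quadratic form on $\mathbb R\times\mathbb C=\mathbb R^3$. In B.1–B.4, constants may depend on $f$ and $Q$.

On the real Hilbert space $\mathcal W=\mathbb R\times\{h:v^*h=0\}$, define symmetric operators $M_l$ by
$$\langle(t,h),M_l(t,h)\rangle=\frac1n\sum_kf_0(a_{lk}^*v)\,Q(t,a_{lk}^*h), \tag{8}$$
and put $M=\sum_lM_l$. The right side of (8) is defined for all $h\in\mathbb C^n$, and by (2) it is a form of norm at most $C$. The main task is to prove that, for $\gamma\le c_\epsilon$ and $L\ge C_\epsilon$,
$$\mathbb P\{\lambda_{\max}(M)\ge3\epsilon L\}\le2ne^{-c_\epsilon L/\gamma}. \tag{9}$$

For a function $V$ of the masks, write $\|V\|_2^2=\mathbb E\|V\|^2$. Let $P_{lj}$ denote averaging over $d_{lj}$, and define the energies
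$$\mathcal E_l(V)=\sum_j\|V-P_{lj}V\|_2^2,\qquad\mathcal E(V)=\sum_l\mathcal E_l(V).$$
We first show that $M$ is small on random vectors of low energy. We then show that the columns of $e^{\beta M/2}$ have low energy.

### B.2 A weighted Gaussian approximation

Fix $l$ and $k$, and drop $l$ from $d_{lj}$ and $P_{lj}$. Put $b_j=F_{kj}v_j$, and define
$$g=\sum_jb_jd_j,\qquad\partial_kV=\sum_jb_jP_j(d_jV).$$

**Lemma 2.** *Every bounded $\mathbb R^3$-valued function $V$ of the masks satisfies*
$$|\mathbb Ef_0(g)Q(V)|\le C\big(\|V\|_2\|\partial_kV\|_2+\gamma\|V\|_2^2+\gamma\mathcal E_l(V)\big).$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. The function
$$\chi(\zeta)=-\int_0^\infty\mathbb Ef_0\big(e^{-s}\zeta+\sqrt{1-e^{-2s}}\,G\big)\,ds$$
has bounded derivatives of orders one to three. It solves the Ornstein–Uhlenbeck equation $f_0(\zeta)=\frac12\Delta\chi(\zeta)-D\chi(\zeta)[\zeta]$.

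Put $\zeta_j=b_jd_j$ and $g^j=g-\zeta_j$. Since $\sum_j|b_j|^2=1$, Taylor expansion at $g^j$ gives
$$-f_0(g)=\sum_j\big(D\chi(g^j)[\zeta_j]+R_j+O(|b_j|^3)\big),$$
where $R_j=D^2\chi(g^j)[\zeta_j,\zeta_j]-\frac12|b_j|^2\Delta\chi(g^j)$. Multiply by $Q(V)$ and take expectations. The cubic remainders contribute $O(\gamma\|V\|_2^2)$.

Write $V=V^j+\delta^j$ with $V^j=P_jV$. The moment assumptions on $d$ show that $P_j$ annihilates both $D\chi(g^j)[\zeta_j]$ and $R_j$. Against these terms, we may therefore replace $Q(V)$ by
$$Q(V)-Q(V^j)=2Q(V^j,\delta^j)+Q(\delta^j).$$
The term $R_j$ contributes $O(|b_j|^2\|\delta^j\|_2\|V\|_2)$. The product of $D\chi(g^j)[\zeta_j]$ with $Q(\delta^j)$ contributes $O(\gamma\|\delta^j\|_2^2)$. After averaging over $d_j$, the remaining term is
$$2\sum_{a,a'=1}^3Q_{aa'}\,\mathbb E\Big(V^j_a\,D\chi(g^j)\big[b_jP_j(d_jV_{a'})\big]\Big).$$

The factor multiplying $V_a^j$ does not depend on $d_j$, so replacing $V^j_a$ by $V_a$ changes nothing. Replacing $g^j$ by $g$ then costs $O(|b_j|^2\|\delta^j\|_2\|V\|_2)$, because $\|P_j(d_jV)\|_2\le\|\delta^j\|_2$. Summing over $j$ leaves
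$$2\sum_{a,a'}Q_{aa'}\,\mathbb E\big(V_a\,D\chi(g)[\partial_kV_{a'}]\big)=O(\|V\|_2\|\partial_kV\|_2).$$
Finally, $\sum_j|b_j|^2\|\delta^j\|_2\le\gamma\,\mathcal E_l(V)^{1/2}$, so all errors are of the stated size. ∎

### B.3 Random vectors of low energy

**Lemma 3.** *For $\epsilon>0$ there are $c_\epsilon,C_\epsilon,K_\epsilon>0$ such that, if $\gamma\le c_\epsilon$ and $L\ge C_\epsilon$, every bounded $\mathcal W$-valued function $\Psi$ of the masks satisfies*
$$\mathbb E\langle\Psi,M\Psi\rangle\le\epsilon L\|\Psi\|_2^2+K_\epsilon\gamma\,\mathcal E(\Psi).$$

*Proof.* Write $\Psi=(t,\psi)$, normalize $\|\Psi\|_2=1$, and put $\Lambda=\mathcal E(\Psi)/L$. Fix $\delta\in(0,1)$, assume $\gamma\le\delta$, and put $q=\delta/\gamma\ge1$.

We use the orthogonal Efron–Stein decomposition [22, §8.3]:
$$\psi=\sum_{\omega\subset[L]\times[n]}\psi_\omega,\qquad\psi_\omega=\prod_{(l,j)\in\omega}(1-P_{lj})\prod_{(l,j)\notin\omega}P_{lj}\,\psi.$$
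Let $\psi_{\omega,j}$ be the $j$th coordinate of $\psi_\omega$, and let $\omega_l=\{j:(l,j)\in\omega\}$. Then $\mathcal E_l(\psi)=\sum_\omega|\omega_l|\,\|\psi_\omega\|_2^2$. Averaging over $d_{lj}$, or multiplying by a function of it, can change an index $\omega$ only at $(l,j)$.

*Step 1: discard a small part of $\psi$.* Given $l$ and $\omega$, call a coordinate $j$ *crowded* if $(l',j)\in\omega$ for more than $\delta L$ indices $l'\ne l$. Consider only those $\omega$ with
$$|\omega_l|\le q,\qquad|\omega|\le\delta Lq. \tag{10}$$
Each has at most $q$ crowded coordinates. Among these $\omega$:

- let $\psi'_j$ be the sum of the $\psi_{\omega,j}$ with $j\notin\omega_l$;
- let $\psi''_j$ be the sum of the $\psi_{\omega,j}$ with $j\in\omega_l$ and $j$ crowded.

Put $\Delta_l=\|\psi-\psi'-\psi''\|_2$. By Markov's inequality, the components violating (10) have squared norm at most $\Lambda/q+\Lambda/(\delta q)$ on average over $l$. Every other discarded pair $(\omega,j)$ has $j\in\omega_l$ and $j$ not crowded. For a given pair, this happens for at most $\delta L+1$ values of $l$. Hence
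$$\frac1L\sum_l\Delta_l^2\le\frac{2\Lambda}{\delta q}+\delta+\frac1L. \tag{11}$$

Now fix $l$ and use the abbreviations of B.2. Replacing $\psi$ by $\psi'+\psi''$ changes the expectation of (8) by at most $C\Delta_l$. Put
$$U_j=d_j(\psi_j'+\psi_j''),\qquad W_k=\sum_jF_{kj}U_j.$$
All components of $U$ have $|\omega_l|\le q+1$. Parseval's identity gives
$$\frac1n\sum_k\mathcal E_l(W_k)=\mathcal E_l(U)\le q+1. \tag{12}$$

*Step 2: bound the derivatives.* In this step $i$ and $j$ both range over coordinates. We have
$$\partial_kW_k=\sum_{i,j}F_{ki}F_{kj}\,v_iP_i(d_iU_j),\qquad\partial_k\overline{W_k}=\sum_{i,j}F_{ki}\overline{F_{kj}}\,v_iP_i(d_i\overline{U_j}).$$

Let $J(\omega)$ consist of $\omega_l$ and the crowded coordinates. Call a family of random variables $B_{ij}$ *localized* if the component $B_{ij,\omega}$ vanishes unless $j\in J(\omega)$ and $|J(\omega)|\le2q+1$. For such a family and any unimodular numbers $\phi_{kj}$,
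$$\frac1n\sum_k\Big\|\sum_{i,j}F_{ki}\phi_{kj}B_{ij}\Big\|_2^2\le(2q+1)\sum_{i,j}\|B_{ij}\|_2^2. \tag{13}$$
Indeed, use orthogonality in $\omega$, then Cauchy–Schwarz over $j\in J(\omega)$, and then Parseval in $k$.

The family $B_{ij}=v_iP_i(d_iU_j)$ is localized. The bound on $|J(\omega)|$ follows from (10). For membership of $j$ there are three cases.

- In terms coming from $\psi''$, the coordinate $j$ remains crowded, since the other masks are untouched.
- In terms coming from $\psi'$ with $i\ne j$, the factor $d_j$ multiplies a function independent of $d_j$. Every component therefore has $j\in\omega_l$.
- Terms coming from $\psi'$ with $i=j$ vanish, since $\mathbb Ed^2=0$.

The first two cases also show that $v_iP_i(d_i\overline{U_j})\mathbf 1_{i\ne j}$ is localized. For both families,
$$\sum_{i,j}\|B_{ij}\|_2^2\le\gamma^2\mathcal E_l(U)\le\gamma^2(q+1).$$

The diagonal terms of $\partial_k\overline{W_k}$ sum to $\overline{v^*\psi'}$, since $P_j\psi''_j=0$. Each component of $\psi''$ has at most $q$ nonzero coordinates, so $\|v^*\psi''\|_2\le\gamma\sqrt q$. Because $v^*\psi=0$, we get $\|v^*\psi'\|_2\le\Delta_l+\gamma\sqrt q$.

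Parseval also gives $\frac1n\sum_k\|\partial_kt\|_2^2\le\gamma^2\mathcal E_l(t)$. Combining these bounds with (13), the vectors $V_k=(t,\operatorname{Re}W_k,\operatorname{Im}W_k)$ satisfy
$$\frac1n\sum_k\|\partial_kV_k\|_2^2\le C\big(\gamma^2q^2+\Delta_l^2+\gamma^2\mathcal E_l(t)\big).$$

*Step 3: sum over the masks.* Apply Lemma 2 to each $V_k$ and average over $k$. Using (12) and $\frac1n\sum_k\|V_k\|_2^2\le1$, we find
$$\mathbb E\langle\Psi,M_l\Psi\rangle\le C\big(\Delta_l+\gamma q+\gamma\mathcal E_l(t)\big).$$
By (11) and $q=\delta/\gamma$,
$$\frac1L\mathbb E\langle\Psi,M\Psi\rangle\le C\Big(\sqrt\delta+L^{-1/2}+\frac{\sqrt{\gamma\Lambda}}\delta+\gamma\Lambda\Big).$$
Use $\sqrt{\gamma\Lambda}/\delta\le\delta+\gamma\Lambda/\delta^3$, and take $\delta$ small and $L$ large in terms of $\epsilon$. ∎

### B.4 Proof of Proposition 2

**The generator is bounded on $M$.** Let $\mathcal N=\sum_{l,j}(1-P_{lj})$. We claim that, for every realization of the masks,
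$$\|\mathcal NM\|\le CL. \tag{14}$$
Fix $l$, $k$ and a deterministic $(t,h)$. Put $g=a_{lk}^*v$ and $V=(t,a_{lk}^*h)$. Let $\nabla_j$ denote the increment caused by resampling $d_{lj}$, and let $\mathbb E'$ average over the new value. Since $f$ has compact support,
$$\sum_j\mathbb E'\nabla_jf_0(g)=-Df(g)[g]+O(1)=O(1).$$
Since $Q$ is quadratic and $\sum_j\mathbb E'\nabla_jV=(0,-a_{lk}^*h)$,
$$\sum_j\mathbb E'\nabla_jQ(V)=O(\|V\|^2+\|h\|^2).$$
The cross terms satisfy
$$\sum_j|\nabla_jf_0(g)|\,|\nabla_jQ(V)|\le C\sum_j|v_j|\big(\|V\||h_j|+|h_j|^2\big)\le C(\|V\|^2+\|h\|^2).$$
The product rule for increments now gives $|\mathcal N(f_0(g)Q(V))|\le C(\|V\|^2+\|h\|^2)$. Averaging over $k$ yields $\|\mathcal NM_l\|\le C$, which proves (14).

**The exponential has low energy.** For real $a,b$, Cauchy–Schwarz gives the Stroock–Varopoulos inequality
$$(e^{a/2}-e^{b/2})^2\le\tfrac14(a-b)(e^a-e^b).$$
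Expanding in the eigenbases of two symmetric matrices $S,S'$ turns it into
$$\|e^{S/2}-e^{S'/2}\|_F^2\le\tfrac14\operatorname{tr}\big[(S-S')(e^S-e^{S'})\big].$$

For $\beta\ge0$, put $Z(\beta)=\mathbb E\operatorname{tr}e^{\beta M}$. Let $\Psi_a$ be the columns of $e^{\beta M/2}$ in a fixed orthonormal basis of $\mathcal W$. Let $M^{lj}$ be $M$ with $d_{lj}$ resampled. The pair $(M,M^{lj})$ is exchangeable, so
$$\sum_a\mathcal E(\Psi_a)=\frac12\sum_{l,j}\mathbb E\|e^{\beta M/2}-e^{\beta M^{lj}/2}\|_F^2\le\frac\beta4\,\mathbb E\operatorname{tr}\big[(\mathcal NM)e^{\beta M}\big]\le C\beta LZ(\beta).$$
Lemma 3 then gives
$$Z'(\beta)=\sum_a\mathbb E\langle\Psi_a,M\Psi_a\rangle\le(\epsilon+CK_\epsilon\gamma\beta)LZ(\beta).$$
Take $\beta_0=\epsilon/(CK_\epsilon\gamma)$. Since $Z(0)\le2n$, we have $Z(\beta_0)\le2ne^{2\epsilon L\beta_0}$. Markov's inequality proves (9).

**Passing to the stated form.** First let $f$ be smooth and compactly supported. Expand $f(g)p(\alpha g+w)$ in monomials of degree at most two in $\operatorname{Re}w$ and $\operatorname{Im}w$. The coefficients are linear combinations of finitely many fixed real, smooth, compactly supported functions of $g$, with weights bounded for $|\alpha|\le1$. Each monomial has the form $Q(1,w)$. Applying (9) to these functions and to $\pm Q$ proves the proposition for such $f$.

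For constant $f$ and $p=|\cdot|^2$, the statement is an identity by (2). For general $f$, Riemann integrability on bounded sets provides a smooth compactly supported $f_1$ and a majorant $f_2\ge|f-f_1|$ with
$$\mathbb Ef_2(G)(1+|G|^2)\le\epsilon,$$
where $f_2$ is a constant plus a smooth compactly supported function.

Apply the cases already proved to $f_1$, and to $f_2$ with $p=|\cdot|^2$. Since $|\alpha G+w|^2\le(1+|G|^2)(|\alpha|^2+|w|^2)$, replacing $f$ by $f_1$ changes the Gaussian term by at most $\epsilon$ and the empirical term by at most $2\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

### B.5 Small sets of rows

**Lemma 4.** *For $\kappa>0$ there are $c,C>0$ such that, if $C\le L\le n$, then with probability at least $1-n^{-14}$ every set of at most $cm/\log^4n$ rows has capacity at most $\kappa$.*

*Proof.* We use two known results.

First, let $f_1,\dots,f_n\in\mathbb C^n$ have entries bounded by one, and let $\varepsilon_j$ be independent signs. Rudelson and Vershynin [20, §3] prove
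$$\mathbb E\max_{|J|\le s}\Big\|\sum_j\varepsilon_j(f_jf_j^*)_{JJ}\Big\|\le C\sqrt s\,\log^2n\,\max_{|J|\le s}\Big\|\sum_j(f_jf_j^*)_{JJ}\Big\|^{1/2}.$$

Second, by Talagrand's inequality [21, Theorem 2.1.13], a convex $\lambda$-Lipschitz function of independent variables in the unit disc exceeds its mean by $t$ with probability at most $Ce^{-ct^2/\lambda^2}$.

Let $f_j$ be the columns of $F$, and put $U_l=F\operatorname{diag}(d_l)/\sqrt n$. For $l\ne l'$,
$$U_lU_{l'}^*=\frac1n\sum_jd_{lj}\bar d_{l'j}f_jf_j^*.$$
Put $s=c'n/\log^4n$ and $R=\max_{|J|\le2s}\|(U_lU_{l'}^*)_{JJ}\|$. Symmetrization, the contraction principle and the first result give $\mathbb ER\le C\sqrt{c'}$. Moreover, $R$ is convex and $\sqrt{2s/n}$-Lipschitz in the variables $d_{lj}\bar d_{l'j}$. For small $c'$, the second result shows that $R\le\kappa/4$ for all pairs $l\ne l'$, with the required probability.

Consider a set of at most $\kappa Ls/4$ rows. At most $\kappa L/4$ masks contain more than $s$ of them, and these masks contribute at most $\kappa/4$ to the capacity. For each other mask, let $S_l$ be the coordinate projection onto its selected rows. The norm of $\sum_lU_l^*S_lU_l$ equals that of the block matrix $(S_lU_lU_{l'}^*S_{l'})_{l,l'}$, which is at most $1+\kappa L/4$. The total capacity is at most $\kappa/2+1/L\le\kappa$. ∎

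### B.6 Proof of Lemma 1

All unit vectors used below have entries of size $O_\kappa(\gamma)$. For $C$ large, each application of Proposition 2 therefore fails with probability at most $n^{-15}$.

For the spectral bound, put $v=u/\|u\|$. A unit vector $h\in\mathcal V_u$ has real $\alpha=v^*h$. We use the identities
$$(\operatorname{Re}\bar\varphi w)^2=\tfrac12|\varphi|^2|w|^2+\tfrac12\operatorname{Re}(\bar\varphi^2w^2),\qquad\mathbb E\,\overline{\operatorname{Ph}(G)}^2(\alpha G+w)^2=\alpha^2.$$
Proposition 2, with $f=|\operatorname{Ph}|^2$ and $f=\overline{\operatorname{Ph}}^2$, gives $\operatorname{Re}(h^*H_uh)\ge\frac12+\frac12\alpha^2-\kappa$. The upper bound $1$ follows from (2).

Choose $\rho\in(0,1)$ so that $\mathbb E(1+|G|^2)\mathbf 1_{\{|G|\notin(\rho,1/\rho)\}}\le\kappa/2$. For a fixed unit vector $v$ with entries $O_\kappa(\gamma)$, Proposition 2 shows that
$$B_v=\{i:|a_i^*v|\notin(\rho,1/\rho)\}$$
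has capacity at most $\kappa$.

Put $\sigma=\sqrt\kappa\rho^2/5$ and $w=u-x+2\sigma x$. Then $\sigma\le\|w\|\le3\sigma$, so $\hat w=w/\|w\|$ has entries at most $4\gamma/\sigma$. Outside $B_x\cup B_{\hat w}$,
$$|a_i^*(u-x)|\le5\sigma/\rho=\sqrt\kappa\rho<\sqrt\kappa\,|a_i^*x|.$$
Thus $E(u)\subset B_x\cup B_{\hat w}$, which proves (a).

For (b), every row of $E(z)\setminus B_x$ has $|a_i^*(z-x)|\ge\sqrt\kappa\rho$. By (2), there are at most $m\|z-x\|^2/(\kappa\rho^2)$ such rows. Lemma 4 applies when $\|z-x\|\le c/\log^2n$. ∎

## C Proof of Theorem 1: Convergence of the Gradient Loop

**Lemma 5.** *The following holds for a sufficiently small universal $\kappa$. Suppose the spectrum of $H_x$ on $\mathcal V_x$ lies in $[\frac12-\kappa,1]$. If $x^*z>0$ and $\operatorname{cap}(E(z))\le2\kappa$, then for $0<\mu\le3/2$,*
$$\|z-\mu\nabla\ell(z)-x\|\le(1-\mu/4)\|z-x\|+\mu\|\xi\|_m.$$

*Proof.* Put $h=z-x\in\mathcal V_x$, $g_i=a_i^*x$, $w_i=a_i^*h$ and $\varphi_i=\operatorname{Ph}(g_i)$. Define
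$$R_i=g_i+w_i-|g_i|\operatorname{Ph}(g_i+w_i)-\varphi_i\operatorname{Re}(\bar\varphi_iw_i).$$
The triangle inequality gives $|R_i|\le2|w_i|$ on every row. Outside $E(z)$, the ratio $\zeta=w_i/g_i$ has modulus below $\sqrt\kappa$, and
$$|R_i|=|g_i|\,\big|\operatorname{Ph}(1+\zeta)-1-\mathrm i\operatorname{Im}\zeta\big|\le C|g_i||\zeta|^2\le C\sqrt\kappa\,|w_i|.$$
Hence $\|R\|_m\le C\sqrt\kappa\|h\|\le\|h\|/12$ for small $\kappa$. By (2),
$$\|\nabla\ell(z)-H_xh\|\le\|h\|/12+\|\xi\|_m.$$
For $\lambda\in[\frac12-\kappa,1]$ and $\mu\le3/2$, we have $|1-\mu\lambda|\le1-\mu/3$. The two bounds together prove the lemma. ∎

Work on the events of Proposition 1, of Lemma 1(a) with $u=x$, and of Lemma 1(b). They hold together with probability at least $1-n^{-10}$. Choose $c_1$ so that $r_0=21\theta$ is at most one and at most the radius in Lemma 1(b).

Whenever $\operatorname{dist}(z^{(t)},x)\le r_0$, we align $z^{(t)}$ with $x$ and apply Lemma 5:
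$$\operatorname{dist}(z^{(t+1)},x)\le(1-\mu/4)\operatorname{dist}(z^{(t)},x)+\mu\|\xi\|_m.$$
Since $4\|\xi\|_m\le4\theta\le r_0$, the right side is again at most $r_0$. The recursion therefore holds for all $t$, and summing it proves the theorem. ∎

## D Proof of Theorem 2: Lower Bounds

Index coordinates and frequencies by $\mathbb Z_n$, and let $\Gamma$ be the subgroup of order $q$. Let $h=\gamma\mathbf 1_\Gamma$, and let $x'$ be $\gamma$ times the indicator of $r-1$ other cosets of $\Gamma$. The signals $x_\phi=x'+e^{\mathrm i\phi}h$ have unit norm and largest entry modulus $\gamma$. For $0<\phi\le\pi$,
$$\operatorname{dist}(x_\phi,x_0)^2=2-2\Big|1-\frac1r+\frac{e^{\mathrm i\phi}}r\Big|\ge\frac4r\Big(1-\frac1r\Big)\sin^2\frac\phi2\ge\frac{2\phi^2}{\pi^2r}. \tag{15}$$

With probability $4^{-qL}$, all masks equal one on $\Gamma$. In that case $Ah$ is supported on $B=\{(l,k):q\mid k\}$. Since $|Ax_\phi|=|e^{-\mathrm i\phi}Ax'+Ah|$, we then have
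$$\big\||Ax_\phi|-|Ax_0|\big\|_m\le\phi\,\|\mathbf 1_BAx'\|_m. \tag{16}$$
The right side is independent of the mask entries on $\Gamma$.

**(a)** We have $\mathbb E\|\mathbf 1_BAx'\|_m^2\le1/q$, so this quantity is at most $2/q$ with probability at least $1/2$. Put $\xi=|Ax_\phi|-|Ax_0|$. By (15) and (16), with probability at least $\frac124^{-qL}$,
$$K\|\xi\|_m\le K\phi\sqrt{2/q}=\frac\phi4\sqrt{2/r}<\operatorname{dist}(x_\phi,x_0).$$

Choose $\phi\le\theta/\sqrt n$, so that $\|\xi\|_\infty\le\theta$ always. The data $|Ax_\phi|$ arise both from $x_\phi$ without noise and from $x_0$ with noise $\xi$. On the event above, no output satisfies the error bound in both instances. One instance therefore has failure probability at least $\frac144^{-qL}$. Since $q=4K/\gamma$ and $4\log4<6$, the claim follows.

**(b)** A sum of $q$ mask entries is a planar simple random walk after $q$ steps. It vanishes with probability
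$$\Big(\tbinom q{q/2}2^{-q}\Big)^2\ge\frac1{2q}.$$
For $q\mid k$, the entry $F_{kj}$ is constant on each coset of $\Gamma$. So if every mask sums to zero on each coset supporting $x'$, then $\mathbf 1_BAx'=0$.

By (16), the data of $x_0$ and $x_\pi$ coincide with probability at least
$$4^{-qL}(2q)^{-(r-1)L}\ge e^{-4qL}.$$
Finally, $\gamma^{-2}=qr\ge q^2/\log q$ and $q\le\gamma^{-2}$, so $q\le\sqrt{2\log(1/\gamma)}/\gamma$. ∎

## E Proof of Theorem 3: Incremental Initialization

The spectral step gives (6). Suppose the current point $z$ satisfies $\operatorname{dist}(z,x)\le\sigma$ and $\|z\|_\infty\le3\gamma$. It is independent of the masks in the next group. Lemma 1(a) therefore applies on that group, both to $x$ and to the aligned $z$.

By Lemma 5 with $\mu=1$ and the nonexpansiveness of $\Pi$, the next point satisfies
$$\operatorname{dist}(z^+,x)\le\tfrac34\operatorname{dist}(z,x)+\theta,\qquad\|z^+\|_\infty\le3\gamma.$$
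For $c_1$ small we have $4\theta\le\sigma$, so the induction continues. After $T_0$ steps the distance is at most $(3/4)^{T_0}+4\theta\le21\theta$, and Appendix C applies. Since $T_0\le L\le n$, the total failure probability is at most $(2T_0+3)n^{-13}\le n^{-10}$. ∎
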